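# The Tail of the Score Error Determines the Parallel Complexity of Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how many rounds of queries to an inexact score are needed to sample a well-conditioned target, as a function of an *arbitrary* tail bound on the error. Gu, Tian, Yang and Zhu [GTYZ26] showed that errors heavier than sub-Gaussian can leave the target unidentifiable. We locate the quality of initialization that restores identifiability, and show that heavy tails then cost polynomially many rounds. For sub-Weibull error of order $\beta\in(0,2]$, the complexity from a warm start is $\widetilde\Theta(d^{(2-\beta)/(8-2\beta)})$. The lower bound applies to all algorithms with polynomially many queries, already for strongly log-concave targets of condition number $2$.

## 1 Introduction

An oracle complexity theory for sampling should say both when an inexact oracle suffices and what the inexactness costs. For log-smooth targets satisfying a log-Sobolev inequality (LSI), [YW26] showed that sub-Gaussian score error suffices, and [GTYZ26] showed that moment and sub-Weibull bounds do not. The latter obstruction consists of two distant Gaussians that share an oracle. It disappears given a good enough warm start, after which even $L^2$ accuracy permits polynomial-time sampling [LLT22]. These results leave the cost of a heavy tail undetermined.

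**Problem 1.** *Let $\pi$ be a well-conditioned distribution on $\mathbb R^d$ with score $s_\pi:=\nabla\log\pi$. We receive draws from some $\mu\le M\pi$, and an oracle $s$ satisfying*
$$\Pr_{\pi}\big[\|s-s_\pi\|>\phi(t)\big]\le e^{-t}\qquad\text{for all }t>0. \tag{1}$$
*For which $(\phi,M)$ can we sample from $\pi$? How many adaptive rounds are needed, if polynomially many queries are allowed?*

We call $t$ the *depth*. Both questions are answered by the ratio $\phi(t)/\sqrt t$, which measures how far the error is from sub-Gaussian at depth $t$. Define
$$\mathcal R(\phi):=1+\sup_{t\ge1}\ \min\Big\{\frac{\phi(t)}{\sqrt t},\ \Big(\frac dt\Big)^{1/4}\Big\}. \tag{2}$$

**Theorem 1** (Informal, see Theorems 2 and 3). *Consider log-smooth LSI targets of constant condition number, with $\phi\ge1/\mathrm{poly}(d)$ and $3\le M\le e^{\mathrm{poly}(d)}$.*

- *If $\phi(t)/\sqrt t$ exceeds a large constant at some depth $1\le t\le\frac16\log M$, then sampling is impossible.*
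- *If this ratio is below a small constant up to depth $O(\log(dM))$, and $\phi$ is $o(1/\sqrt{\log d})$ at depth $O(\log d)$, then the optimal number of rounds is $\widetilde\Theta(\mathcal R(\phi))$.*

The table lists special cases for a warm start and a small enough $\varepsilon=1/\mathrm{poly}(d)$. The first three rows are the assumptions studied in [GTYZ26]; see Corollary 1.

| Error assumption | Rounds, up to logarithms |
|---|---|
| Sub-Gaussian, with any fixed parameter $r>0$ | $1$ |
| Sub-Weibull of order $\beta\in(0,2)$ | $d^{(2-\beta)/(8-2\beta)}$, e.g., $d^{1/6}$ for $\beta=1$ |
| $L^p$, for any fixed $p$ | $d^{1/4}$ |
| At most $\varepsilon$, except on a set of mass $\exp(-d^{\gamma})$, $0<\gamma<1$ | $d^{(1-\gamma)/4}$ |

The formula has a short heuristic explanation. Extrapolating a kinetic Langevin path for time $\theta$ gives a point of depth about $d\theta^4$. Correcting a guess of depth $t$ with the oracle gives a new guess of depth about $\theta^2\phi(t)^2$. This iteration descends all the way from $d\theta^4$ when $1/\theta\gtrsim\mathcal R(\phi)$. Our hard instance, a Gaussian perturbed by a random field, shows that no algorithm can travel faster.

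With exact scores, well-conditioned log-concave sampling takes logarithmically many rounds (see [Dog26]), and $d^{o(1)}$ queries suffice [Ope26]. Polylogarithmically many rounds also suffice when the error is uniformly small [ACV24]. Theorem 1 extends this picture in two ways. First, it shows that these guarantees cannot survive sub-Weibull error of any order $\beta<2$. Second, it gives a round-optimal algorithm for every tail, with no regularity assumption on $s$.

The closest lower bounds we know are the following. For the different oracle used by diffusion models, [XP26] proves query lower bounds under $L^p$ and sub-exponential error, and [KW26] proves round lower bounds under $L^2$ error. Their targets are mixtures or badly conditioned boxes. We borrow from [XP26] the idea of giving uninformative answers off the typical set. For exact scores, [ZS26] proves an $\exp(\Omega(\log^{1/3}d))$ query lower bound. We share with that work the use of a Gaussian field, an energy test, and a warm start that omits a hidden region.

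**Preliminaries.** We write $\|\cdot\|$ for Euclidean and operator norms, and $c,C$ for positive constants that may change between lines. For $\kappa\ge1$, let $\mathcal C_\kappa$ contain those $\pi\propto e^{-V}$ with $V\in C^2$, $\|\nabla^2V\|\le1$, and the LSI
$$\mathrm{KL}(\nu\|\pi)\le\tfrac\kappa2\,\mathbb E_\nu\|\nabla\log(\nu/\pi)\|^2\qquad\text{for all }\nu.$$
Let $\mathcal S\subset\mathcal C_2$ contain those with $\frac12I\preceq\nabla^2V\preceq I$. A law $\mu\le M\pi$ is *$M$-warm*.

An algorithm knows $d,\kappa,M$ and the error assumption, and receives independent draws from an unknown $M$-warm law. In each *round* it queries a fixed measurable $s$ at a batch of points, chosen from its draws, its random seed and earlier answers. It *succeeds* if its output law is within total variation distance $\frac13$ of $\pi$.

**Definition 1** (Tail error). For nondecreasing $\phi:(0,\infty)\to(0,\infty]$, the pair $(s,\pi)$ has *$\phi$-tail error* if (1) holds.

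**Definition 2** ([GTYZ26]). The pair has *$\varepsilon$-$L^p$ error* if $\mathbb E_\pi\|s-s_\pi\|^p\le\varepsilon^p$. It has *$\varepsilon$-$(\beta,r)$-MGF error* if $\mathbb E_\pi\exp(r\|s-s_\pi\|^\beta)\le\exp(r\varepsilon^\beta)$.

**Lemma 1.** *An $\varepsilon$-$L^p$ error implies tail error $\phi(t)=\varepsilon e^{t/p}$. If $r\varepsilon^\beta\le1$, an $\varepsilon$-$(\beta,r)$-MGF error implies tail error $\phi(t)=\min\{\varepsilon e^{t/\beta},((t+1)/r)^{1/\beta}\}$.*

*Proof.* By Jensen's inequality, the MGF bound implies $\varepsilon$-$L^\beta$ error. Each claimed bound is then Markov's inequality. ∎

## 2 Lower Bounds

Our hard family places its large errors at a single depth. In this section, constants may depend on a fixed $A\ge1$, and $d$ is large in terms of $A$.

**Proposition 1.** *Let $t\ge2A\log d$, $B\in(0,\infty]$, and $J:=\min\{B/\sqrt t,(d/t)^{1/4}\}$. Any algorithm using at most $d^A$ draws, $d^A$ queries, and $N\le cJ/\log^2d-1$ rounds fails on some $\pi\in\mathcal S$, some $3$-warm $\mu$, and some $s$ with*
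$$\sup\|s-s_\pi\|\le B,\qquad \Pr_\pi\big[\|s-s_\pi\|>d^{-A}\big]\le e^{-t}. \tag{3}$$

Since $N\ge0$, we may assume $J\ge\log^2d$. We may also decrease $B$ to $J\sqrt t\le\sqrt d$. For a large constant $C_0$, set
$$a:=\sqrt{20t},\qquad \ell:=C_0\sqrt{d\log d}/J,\qquad \tau:=d^{-A-3}.$$
Then $a^2=o(d)$, $\ell\ge1$, and $d/\ell^2\ge c\log^3d$.

**The target.** Let $P:=2\sqrt d$, and let $g$ be the smooth centered stationary Gaussian field with covariance
$$K(x):=\exp\Big(-\frac{P^2}{\ell^2}\sum_{i=1}^d\big(1-\cos(x_i/P)\big)\Big).$$
The field is periodic in each coordinate. Let $\mathrm{dist}$ be the distance on the resulting torus; it equals the Euclidean distance on $\{\|x\|\le2\sqrt d\}$. Since $1-\cos u\ge u^2/5$ on the period centered at zero,
$$K(x-y)\le e^{-\mathrm{dist}(x,y)^2/(5\ell^2)},\qquad\|\nabla K\|\le2dK. \tag{4}$$
With $\gamma:=\mathcal N(0,\frac43I)$, define
$$\pi:=Z^{-1}e^{ag-a^2/2}\gamma,\qquad Z:=\mathbb E_\gamma e^{ag-a^2/2}.$$

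**The oracle.** Let $[x]$ be a nearest point to $x$ in $(\tau/\sqrt d)\mathbb Z^d$. For each lattice point $z$, draw an independent $\xi_z\sim\mathcal N(0,I_{d+1})$, and put $Y_z=(Y_z^0,Y_z^1):=(g(z),\nabla g(z))+\tau\xi_z$. Define
$$s(x):=-\tfrac34x+aY^1_{[x]}\cdot\mathbb I\big\{Y^0_{[x]}\ge a/2,\ \ a\|Y^1_{[x]}\|\le B/2\big\}.$$

**The warm start.** Cut $\mathbb R^d$ into cells by $q:=\lceil30A\log d\rceil$ independent uniformly random hyperplanes through the origin. Let $w$ equal $0$ or $2$ on each cell, according to independent fair coins. Set
$$W:=we^{ag-a^2/2},\qquad Z_w:=\mathbb E_\gamma W,\qquad\mu:=W\gamma/Z_w,$$
with $\mu:=\pi$ if $Z_w=0$. The algorithm receives $X_1,\dots,X_m\sim\mu$, where $m=\lfloor d^A\rfloor$.

Let $\mathsf P$ be the joint law of the instance and these draws. We compare it with a *planted* law $\mathsf Q$. Under $\mathsf Q$, draw the $X_i$ independently from $\gamma$. Independently draw the hyperplanes, the $\xi_z$, and a copy $g_0$ of the field. Then set $g:=g_0+a\sum_iK(\cdot-X_i)$, force $w=2$ on the cells containing the $X_i$, and toss coins for the other cells.

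**Lemma 2.** *With $\mathsf P$-probability $1-o(1)$, both $Z$ and $Z_w$ are within $d^{-2A}$ of $1$. Moreover, $\mathsf{TV}(\mathsf P,\mathsf Q)=o(1)$.*

*Proof.* Call two points *close* if they share a cell or have $\mathrm{dist}\le\sqrt d$. With probability $1-e^{-cd}$, two independent draws from $\gamma$ have $\mathrm{dist}>\sqrt d$ and make an angle of at least $60^\circ$. For such a pair, $a^2K=d^{-\omega(1)}$ by (4), and the probability of sharing a cell is at most $(2/3)^q\le d^{-12A}$.

Given the hyperplanes,
$$\mathbb E[W(x)W(y)]=e^{a^2K(x-y)}\big(1+\mathbb I\{x,y\text{ share a cell}\}\big).$$
This is always at most $2e^{a^2}=e^{o(d)}$. Since $\mathbb EZ=\mathbb EZ_w=1$, integration shows that each of
$$\mathrm{Var}\,Z,\qquad\mathrm{Var}\,Z_w,\qquad\mathbb E\iint_{\text{close}}W(x)W(y)\,d\gamma\,d\gamma$$
is at most $d^{-10A}$. Chebyshev's inequality gives the first claim. Also, the $\mathsf P$-probability that two of the $X_i$ are close is at most $\Pr[Z_w<\frac12]+4m^2d^{-10A}=o(1)$.

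Take as reference measure the product of the instance's law and $\gamma^{\otimes m}$. On $\{Z_w>0\}$, the density of $\mathsf P$ is $\prod_iW(X_i)/Z_w^m$. By Gaussian exponential tilting, the density of $\mathsf Q$ is $\prod_iW(X_i)/D$, where
$$D=\exp\Big(a^2\sum_{i<j}K(X_i-X_j)\Big)\,2^{m-\#\{\text{occupied cells}\}}.$$
With $\mathsf P$-probability $1-o(1)$, both $Z_w^m$ and $D$ are $1+o(1)$. This proves the second claim. ∎

**Lemma 3.** *With $\mathsf P$-probability $1-o(1)$, we have $\pi\in\mathcal S$, $\mu\le3\pi$, and (3). Moreover, the test set*
$$\mathcal T:=\{x:\ \|x\|\le2\sqrt d,\ \ Y^0_{[x]}\ge a/2,\ \ w(x)=0\}$$
*satisfies $\pi(\mathcal T)\ge\frac12-o(1)$ with the same probability.*

*Proof.* We first bound the field. The kernel $K$ is the characteristic function of a symmetric compound Poisson vector $\omega$. For a unit vector $u$, the $2j$-th cumulant of $\langle\omega,u\rangle$ is
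$$\ell^{-2}P^{2-2j}\sum_iu_i^{2j}\le\ell^{-2j}.$$
By Hölder's inequality, every derivative of $g$ of order $j\le3$ in unit directions therefore has variance at most $C\ell^{-2j}$.

For $j\le2$, the process $(x,u)\mapsto\ell^j\partial_u^jg(x)$ thus has bounded variance, and its canonical metric is at most $C$ times the Euclidean one. By periodicity, it is indexed by a set of diameter $O(d)$ in $\mathbb R^{2d}$. Dudley's bound and Gaussian concentration give, with probability $1-o(1)$,
$$\sup_x\|\nabla^jg(x)\|\le C\sqrt{d\log d}\;\ell^{-j},\qquad j=0,1,2. \tag{5}$$
Since $J^2\le\sqrt{d/t}$ and $B=J\sqrt t$, a large $C_0$ ensures $a\|\nabla^2g\|\le\frac14$ and $a\|\nabla g\|\le B/4$. Hence $\pi\in\mathcal S$ and $\|s-s_\pi\|\le B$.

Let $\mathcal E:=\{x:g(x)<2a/3\text{ or }\|\xi_{[x]}\|>d\}$. Outside $\mathcal E$, the indicator defining $s$ equals one, and
$$\|s-s_\pi\|\le\tau/4+a\tau d\le d^{-A}.$$
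Tilting by $e^{ag(x)-a^2/2}$ gives $g(x)$ the law $\mathcal N(a,1)$, so
$$\mathbb E[Z\pi(\mathcal E)]\le e^{-a^2/18}+e^{-d}\le2e^{-10t/9}.$$
By Markov's inequality and Lemma 2, $\pi(\mathcal E)\le e^{-t}$ with probability $1-o(1)$. This proves (3).

Similarly, $\mathbb E[Z\pi(\|x\|>2\sqrt d)]\le e^{-cd}$. Finally, $\mu/\pi\le2Z/Z_w$ and $\pi(w=0)=1-Z_w/(2Z)$, so Lemma 2 gives the remaining claims. ∎

The field is near $a$ at a typical point of $\pi$, but has mean near $0$ at an unexplored point. We use this to bound the distance an algorithm can cover in one round.

Let $\rho:=C_1\ell\sqrt{\log d}$ for a large constant $C_1$. Call a query $x$ in round $j$ *near* if $\min_i\mathrm{dist}([x],X_i)\le j\rho$, and *far* otherwise. In the *censored run*, a near query receives $s(x)$, and we say that $Y_{[x]}$ is *revealed*. A far query receives $-\frac34x$. We regard the output as a query in round $N+1$.

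**Lemma 4.** *With $\mathsf Q$-probability $1-o(1)$, every far query $x$ of the censored run has $Y^0_{[x]}<a/2$. On this event, the censored and true runs coincide.*

*Proof.* Condition on the seed, the $X_i$, and everything revealed before round $j$. This fixes the queries of round $j$. Let $z=[x]$ for a far query $x$. By the triangle inequality, $z$ has distance more than $\rho$ from each $X_i$ and each previously revealed lattice point.

Stack the revealed values, with the known planted shift subtracted, into a vector $y$. Let $\Sigma$ be the prior covariance of $(g_0,\nabla g_0)$ at the revealed points, and let $k$ be their covariance with $g_0(z)$. Each location was a function of earlier observations, so the likelihood of $g_0$ is the same as for locations fixed in advance. Thus $Y_z^0$ is conditionally Gaussian, with variance at most $1+\tau^2\le2$ and mean
$$a\sum_iK(z-X_i)+k^\top(\Sigma+\tau^2I)^{-1}y.$$
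By (4), the mean is at most $d^{C}(1+\|y\|)e^{-\rho^2/(5\ell^2)}$, where $C$ does not depend on $C_1$.

The field $g_0$ obeys (5), and each newly revealed noise vector is a fresh standard Gaussian. So with probability $1-o(1)$, we have $\|y\|\le d^{A+2}$ in every round. Whenever this bound holds, the mean is at most $1$ for large $C_1$. The conditional probability of $Y_z^0\ge a/2$ is then at most
$$e^{-(a/2-1)^2/4}\le e^{-t}\le d^{-2A}.$$
A union bound over the $d^A+1$ queries proves the first claim. The second follows by induction on rounds, since $s(x)=-\frac34x$ whenever $Y^0_{[x]}<a/2$. ∎

*Proof of Proposition 1.* Work under $\mathsf Q$, and let $\hat x$ be the censored output. It is a function of $(X_i)_i$, $g_0$, $(\xi_z)_z$ and the seed, all of which are independent of the hyperplanes. Let $X_i$ be the draw nearest to $\hat x$ on the torus. With probability $1-o(1)$, every draw has norm in $[\sqrt d,2\sqrt d]$ and the event of Lemma 4 holds.

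Suppose this happens and the true output lies in $\mathcal T$. Then the true output is $\hat x$ and is near, so $\|\hat x-X_i\|\le(N+1)\rho+\tau$. Since $w(\hat x)=0$ and $w(X_i)=2$, some hyperplane separates these two points. A random hyperplane separates two points with probability proportional to their angle. Therefore
$$\mathsf Q[\text{output}\in\mathcal T]\le\frac{Cq(N+1)\rho}{\sqrt d}+o(1)\le\frac{C(N+1)\log^2d}{J}+o(1)\le\frac1{10}+o(1).$$
By Lemma 2, the same bound holds under $\mathsf P$. By Lemma 3, the output law then has total variation distance at least $0.4-o(1)$ from $\pi$, on average over instances. All but an $o(1)$ fraction of instances are valid, so the algorithm fails on a valid one. ∎

**Theorem 2.** *Consider algorithms that succeed for every $\pi\in\mathcal S$, every $M$-warm $\mu$, and every $s$ with $\phi$-tail error.*

1. *If $\phi(t)\ge5\sqrt t$ for some $1\le t\le\frac16\log M$, then no such algorithm exists.*
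2. *If $M\ge3$ and $\phi\ge d^{-A}$, then any such algorithm with at most $d^A$ draws and queries uses at least $c\,\mathcal R(\phi)/\log^{5/2}d-1$ rounds.*

*Proof.* The first part adds a warm start to the example of [GTYZ26]. Let $h:=\sqrt{18t}$, $\pi_1:=\mathcal N(0,I)$, $\pi_2:=\mathcal N(he_1,I)$, and
$$s(x):=-x+he_1\,\mathbb I\{x_1>h/2\}.$$
For either target, the error is at most $h\le\phi(t)$, and it vanishes outside a set of mass $e^{-t}$. So (1) holds for both. The overlap $\int\min(\pi_1,\pi_2)=2\Pr[\mathcal N(0,1)>h/2]$ lies in $[e^{-6t},\frac13)$. Hence $\mu\propto\min(\pi_1,\pi_2)$ is $M$-warm for both targets, while no law is within $\frac13$ of both.

For the second part, choose $t_0\ge1$ attaining at least half the supremum in (2). Apply Proposition 1 with $t:=\max\{t_0,2A\log d\}$ and $B:=\phi(t)$. By monotonicity of $\phi$, condition (3) implies (1), and $J\ge c(\mathcal R(\phi)-1)/\sqrt{\log d}$. ∎

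## 3 Upper Bounds

We now match Theorem 2 on the whole LSI class. Constants in Theorem 3 and its proof are universal.

**Theorem 3.** *Let $\pi\in\mathcal C_\kappa$, $\delta\in(0,1)$, and $L:=C\kappa\log(2\kappa d\log(eM)/\delta)$. Suppose that $(s,\pi)$ has $\phi$-tail error, where*
$$\phi(t)\le c\sqrt{t/\kappa}\qquad\text{for }36L\le t\le36(L+\log M). \tag{6}$$
*Given one draw from an $M$-warm law, the algorithm below returns $x$ with*
$$\mathsf{TV}(\mathrm{Law}(x),\pi)\le\delta+C\sqrt L\,\phi(36L).$$
*It uses $O\big(\kappa\,\mathcal R(\phi)\log^2(2\kappa d\log(eM)/\delta)\big)$ rounds and $\mathrm{poly}(d,\kappa,\log M,1/\delta)$ queries.*

**Parameters.** Let $\alpha=\Theta(1/\kappa)$ be given by Lemma 8 below, let $c_0$ be a small constant, and write $\mathcal R=\mathcal R(\phi)$. Set
$$\Lambda:=\frac{\alpha L}4,\qquad\eta:=e^{-\Lambda},\qquad\theta:=\frac1{\lceil\mathcal R/c_0\rceil},\qquad n:=\Big\lceil\frac d{\eta^2}\Big\rceil,\qquad k_*:=\lceil3\Lambda\rceil.$$
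The constant in $L$ is chosen last, so that $\Lambda$ is a sufficiently large multiple of $\log(2\kappa d\log(eM)/\delta)$. Note that $1/\theta=O(d^{1/4})$.

**The algorithm.** For a force path $F$ and independent Brownian motions $W,W'$, consider
$$dX_u=(v_u+\theta F_u)\,du+\sqrt{2\theta}\,dW_u,\qquad dv_u=(F_u-v_u)\,du+\sqrt2\,dW'_u. \tag{7}$$
The *exact dynamics* take $F_u=s_\pi(X_u)$. They preserve $\bar\pi:=\pi\otimes\mathcal N(0,I)$, and we write $P_u$ for their transition kernel. These are the dynamics of [LZT22]. We use the small position noise to control the depth of our queries.

Start from the warm draw and an independent standard Gaussian velocity. Advance in windows of length $\theta$ by Picard iteration, as in [SL19, ACV24]. Within a window, fix the Brownian paths, and let $\lfloor u\rfloor$ round $u\in[0,\theta)$ down to a multiple of $\theta/n$. Let $(X^k,v^k)$ solve (7) with force $F^k$, where
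$$F_u^0:=s(X_0),\qquad F_u^{k+1}:=s\big(X^k_{\lfloor u\rfloor}\big).$$
Keep the path $(X^{k_*},v^{k_*})$, and begin the next window at its endpoint. Each iteration is one round of at most $n$ queries. Since (7) is linear given $F$, a window requires only finitely many Gaussian variables. Output the position after a total time $O(L)$, specified in the proof.

We say that $\widetilde Z$ is a *perturbation of energy $E$* if it solves the exact dynamics with $d(W,W')$ replaced by $d(W,W')+h_u\,du$, where $h$ is progressively measurable and $\int\|h_u\|^2du\le E$ almost surely.

**Lemma 5.** *Let $\widetilde Z$ be a perturbation of energy $E$, and let $Z$ follow the exact dynamics from the same initial law. For every $f$ with values in $[0,1]$,*
$$\big(\mathbb Ef(\widetilde Z_u)\big)^2\le e^{E}\,\mathbb Ef(Z_u),\qquad\mathsf{TV}\big(\mathrm{Law}(\widetilde Z_u),\mathrm{Law}(Z_u)\big)\le\sqrt E.$$

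*Proof.* Let $G:=\exp(-\int h\cdot d(W,W')-\frac12\int\|h\|^2)$. Girsanov's theorem gives $\mathbb E[Gf(\widetilde Z_u)]=\mathbb Ef(Z_u)$. Also $\mathbb EG^{-1}\le e^E$ and $\mathbb E\log G^{-1}\le E/2$. Apply the Cauchy–Schwarz and Pinsker inequalities. ∎

The next lemma is where (2) enters. The first Picard iterates may be very atypical, and the oracle may be far off there, but each iteration reduces the depth.

**Lemma 6.** *Let $L\le H\le L+\log M$. If a window starts from $\bar\pi$, then with probability at least $1-e^{-4H}$,*
$$\sup_{u<\theta}\big\|F_u^{k_*}-s_\pi(X_u^{k_*})\big\|\le b(H):=8\big(\phi(36H)+\eta\sqrt H\big).$$

*Proof.* Let $(X^*,v^*)$ follow the exact dynamics with the same start and Brownian paths, and put $F^*:=s_\pi(X^*)$. By linearity of (7), as long as $\|F^k-F^*\|\le\Delta$,
$$\|v^k-v^*\|\le\theta\Delta,\qquad\|X^k-X^*\|\le2\theta^2\Delta. \tag{8}$$

*Regularity of the exact path.* Smoothness gives $-V(x)+\langle y,\nabla V(x)\rangle\le-V(x-y)+\|y\|^2/2$, so $\mathbb E_\pi e^{\langle y,\nabla V\rangle}\le e^{\|y\|^2/2}$. Averaging over $y\sim\mathcal N(0,I/2)$ gives $\mathbb E_\pi e^{\|s_\pi\|^2/4}\le2^{d/2}$. The velocity satisfies the same bound.

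Use stationarity, Jensen's inequality in time, and the Brownian maximal inequality. Over any fixed interval of length $u\le\theta$, the path $X^*$ then moves by at most $C\sqrt{\theta u(d+H)}$, except with probability $e^{-9H}$. Also apply (1) at $X_0$ with depth $9H$. Except with probability $(n+2)e^{-9H}$, we obtain
$$\sup_u\|X_u^*-X^*_{\lfloor u\rfloor}\|\le\eta\sqrt H,\qquad\sup_u\|F_u^0-F_u^*\|\le\bar\Delta:=\phi(9H)+C\theta\sqrt{d+H}. \tag{9}$$

Set $\Delta_*:=b(H)/2$ and $\Delta_k:=\max\{2^{-k}\bar\Delta,\Delta_*\}$. Let $\mathcal G_k$ be the event that (9) holds and $\sup_u\|F^j_u-F_u^*\|\le\Delta_j$ for all $j\le k$. We will show that $\Pr[\mathcal G_k\setminus\mathcal G_{k+1}]\le ne^{-9H}$.

*Depth of the $k$-th iterate.* Follow the pair $(X^k,v^*)$ until $\|F^k-F^*\|$ first exceeds $\Delta_k$, and follow the exact dynamics afterwards. By (8), the position drift of this process differs from the exact drift at its current state by at most $3\theta\Delta_k$. The velocity drift differs by at most $2\theta^2\Delta_k$. The process is therefore a perturbation of energy
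$$\theta\Big(\frac{(3\theta\Delta_k)^2}{2\theta}+\frac{(2\theta^2\Delta_k)^2}{2}\Big)\le5\theta^2\Delta_k^2.$$
Put $t_k:=5\theta^2\Delta_k^2+18H$. For each fixed $u$, Lemma 5 and (1) give
$$\Pr\big[\mathcal G_k,\ \|(s-s_\pi)(X^k_u)\|>\phi(t_k)\big]\le e^{-9H}. \tag{10}$$

*The error at that depth.* We claim that $\phi(t_k)\le\Delta_{k+1}/4$. If $t_k\le36H$, this follows from the definition of $\Delta_*$.

Otherwise, $\theta\Delta_k>\sqrt H$ and $t_k\le10\theta^2\Delta_k^2$. Condition (6) and $\theta\le c_0$ imply
$$\theta\Delta_k\le Cc_0\sqrt H+C\theta^2\sqrt d.$$
For small $c_0$, the first term is at most half the left side. Hence $t_k\le Cd\theta^4\le d/\mathcal R^4$. At such a depth, $(d/t_k)^{1/4}\ge\mathcal R$, so (2) forces $\phi(t_k)\le\mathcal R\sqrt{t_k}$. Consequently,
$$\phi(t_k)\le\sqrt{10}\,\mathcal R\theta\Delta_k\le\sqrt{10}\,c_0\Delta_k\le\Delta_{k+1}/4.$$

*Conclusion.* Apply (10) at the $n$ grid times. On $\mathcal G_k$, outside an event of probability $ne^{-9H}$,
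$$\|F_u^{k+1}-F_u^*\|\le\phi(t_k)+2\theta^2\Delta_k+\eta\sqrt H\le\Delta_{k+1}\qquad\text{for all }u<\theta.$$
Thus $\mathcal G_{k_*}$ fails with probability at most $(2+n+nk_*)e^{-9H}\le e^{5\Lambda-9H}\le e^{-4H}$. Since $\bar\Delta/\Delta_*\le C\sqrt d/\eta\le2^{k_*}$, we have $\Delta_{k_*}=\Delta_*$. By (8), the final force error is at most $(1+2\theta^2)\Delta_*\le b(H)$. ∎

We need two facts about the exact dynamics. The first uses the time-weighted hypocoercivity method of [Her07, Vil09].

**Lemma 7.** *There is $\sigma=c/\kappa$ such that, for all $\theta\le1$ and all $\nu$,*
$$\mathrm{KL}(\nu P_1\|\bar\pi)\le(1-\sigma)\,\mathrm{KL}(\nu\|\bar\pi).$$

*Proof.* By approximation, assume that $V$ is smooth and $\nu/\bar\pi$ is smooth, positive, and constant outside a compact set. The density $f=\nu P_u/\bar\pi$ solves $\partial_uf=\mathcal Af$, where
$$\mathcal A=-v\cdot\nabla_x+\nabla V\cdot\nabla_v+(\Delta_v-v\cdot\nabla_v)+\theta(\Delta_x-\nabla V\cdot\nabla_x).$$
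Write $y=\nabla_x\log f$ and $z=\nabla_v\log f$. Take expectations under $\nu P_u$, and let $\mathrm{KL}_u:=\mathrm{KL}(\nu P_u\|\bar\pi)$. Then $\frac d{du}\mathrm{KL}_u\le-\mathbb E\|z\|^2$, and
$$(\partial_u-\mathcal A)\nabla_xf=f\,\nabla^2V(z-\theta y),\qquad(\partial_u-\mathcal A)\nabla_vf=-f(y+z).$$

For $\lambda=\frac1{10}$, consider the nonnegative quadratic form
$$Q_u(y,z):=u\|z\|^2+2\lambda u^2\langle y,z\rangle+2\lambda^2u^3\|y\|^2.$$
The map $(f,\nabla f)\mapsto Q_u(\nabla f)/f$ is convex, so the second-order terms in $\frac d{du}\mathbb EQ_u$ are nonpositive. For $u\le1$, the remaining terms give
$$\frac d{du}\mathbb EQ_u\le\mathbb E\big[-(2\lambda-10\lambda^2)u^2\|y\|^2+Cu\|y\|\|z\|+C\|z\|^2\big]\le C\,\mathbb E\|z\|^2.$$
Since $Q_0=0$, integration yields $\mathbb EQ_1\le C(\mathrm{KL}_0-\mathrm{KL}_1)$. As $Q_1\ge c(\|y\|^2+\|z\|^2)$, the LSI for $\bar\pi$ gives $\mathrm{KL}_1\le C\kappa(\mathrm{KL}_0-\mathrm{KL}_1)$. Rearranging proves the claim. ∎

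When $M$ is large, the early perturbations can have large energy. Lemma 5 is then useful only for exponentially unlikely events. We obtain such events from Lemma 7 by a blowing-up argument in the spirit of [AGK76].

**Lemma 8.** *There is $\alpha=c/\kappa$ with the following property. If $\alpha H\ge\log(1/\alpha)$, $\nu\le e^H\bar\pi$, and $\bar\pi(S)\le e^{-(1-\alpha)H}$, then $\nu P_2(S)\le3e^{-\alpha H}$.*

*Proof.* We first derive a Harnack inequality, following the coupling method of [GW12]:
$$P_1(z,S)^2\le e^{C\|z-z'\|^2}P_1(z',S). \tag{11}$$
Let $\psi$ be the cubic with $(\psi,\dot\psi)(0)=z'-z$ and $(\psi,\dot\psi)(1)=0$. Adding $(\psi,\dot\psi)$ to the exact path from $z$ gives a path from $z'$ with the same endpoint. Its drift discrepancies are at most $\theta\|\psi\|$ in position and $\|\psi\|+\|\dot\psi\|+\|\ddot\psi\|$ in velocity. Its energy is thus at most $C\|z-z'\|^2$, and Lemma 5 gives (11).

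Put $E:=\alpha H$ and $S_1:=\{z:P_1(z,S)\ge e^{-E}\}$. Let $S_2$ be the $C\sqrt E$-neighborhood of $S_1$, and let $S_3:=\{z:P_1(z,S_1)\ge e^{-E}\}$. By (11), $P_1(\cdot,S)\ge e^{-CE}$ on $S_2$. Invariance of $\bar\pi$ and Markov's inequality give
$$\bar\pi(S_2)\le e^{-(1-C\alpha)H}.$$

By Grönwall's inequality, the state at time one is a $C$-Lipschitz function of the Brownian paths in the Cameron–Martin norm. Gaussian concentration, applied to its distance from $S_1$, gives $P_1(z,S_2)\ge1-e^{-E}$ for every $z\in S_3$.

If $\bar\pi(S_3)>0$, apply Lemma 7 to $\bar\pi(\cdot\mid S_3)$, followed by data processing with the event $S_2$:
$$(1-\sigma)\log\frac1{\bar\pi(S_3)}\ge(1-e^{-E})(1-C\alpha)H-\log2\ge(1-C'\alpha)H.$$
Here we used $e^{-E}\le\alpha$ and $E\ge1$. Choosing $\alpha\le\sigma/(C'+1)$ yields $\bar\pi(S_3)\le e^{-(1+\alpha)H}$, so $\nu(S_3)\le e^{-E}$. Outside $S_3$, we have $P_2(z,S)\le P_1(z,S_1)+e^{-E}\le2e^{-E}$. ∎

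*Proof of Theorem 3.* We first extend Lemma 6 to many windows. Suppose the algorithm starts from $\nu\le e^H\bar\pi$, with $L\le H\le L+\log M$, and runs for an integer time $T$ with $Tb(H)^2\le H$. Let $\widetilde Z$ follow the algorithm until its force error first exceeds $b(H)$, and follow the exact dynamics afterwards. By (7), this is a perturbation of energy $Tb(H)^2$.

Let $f(z)$ be the probability that a window started at $z$ violates the force bound. The first violation occurs in the window starting at time $u$ with probability at most $\mathbb Ef(\widetilde Z_u)$. Since $\nu P_u\le e^H\bar\pi$, Lemmas 5 and 6 bound this by $(e^H\cdot e^H\cdot e^{-4H})^{1/2}\le\eta$. Therefore
$$\Pr[\widetilde Z\text{ differs from the algorithm on }[0,T]]\le T\eta/\theta. \tag{12}$$

*Reducing the warmness.* Take $T=2$. By (6) and the choice of $\eta$, the energy satisfies $2b(H)^2\le\alpha H/2$. Let $\nu':=\mathrm{Law}(\widetilde Z_2)$, which is absolutely continuous by Lemma 5. The set $S:=\{\nu'/\bar\pi>e^{(1-\alpha)H}\}$ has $\bar\pi(S)\le e^{-(1-\alpha)H}$. Lemmas 5 and 8 give
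$$\nu'(S)\le\big(e^{\alpha H/2}\cdot3e^{-\alpha H}\big)^{1/2}\le2\eta.$$
Redistributing the excess mass on $S$ shows that $\nu'$ is within total variation distance $2\eta$ of a law bounded by $e^{(1-\alpha)H}\bar\pi$.

Thus two units of time replace $H$ by $\max\{(1-\alpha)H,L\}$, at a total variation cost of $O(\eta/\theta)$. Begin with $H=L+\log M$. After $\lceil\alpha^{-1}\log(1+\log M)\rceil=O(L)$ such steps, the law is within $O(L\eta/\theta)$ of some $\nu\le e^L\bar\pi$.

*Mixing.* Run for a further time $T:=\lceil3\Lambda/\sigma\rceil=O(L)$. Lemma 7 and Pinsker's inequality give $\mathsf{TV}(\nu P_T,\bar\pi)\le\eta$. If $Tb(L)^2\le1$, then (12) and Lemma 5 bound the total error by
$$O(L\eta/\theta)+\sqrt T\,b(L)\le\delta+C\sqrt L\,\phi(36L).$$
If $Tb(L)^2>1$, this bound holds trivially. There are $O(L/\theta)$ windows, each with $O(\Lambda)$ rounds of at most $n$ queries. This gives the stated costs. ∎

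**Corollary 1.** *Fix $p>0$, $\beta\in(0,2]$, $r_0>0$ and $\kappa\ge2$. Let $3\le M\le d$ and $r_0\le r\le d$, and let $\varepsilon=d^{-A}$ for any sufficiently large constant $A$. On either $\mathcal S$ or $\mathcal C_\kappa$, the optimal number of rounds among algorithms with polynomially many draws and queries is, up to logarithmic factors,*
$$1+\Big(\frac{d^{2-\beta}}{r^2}\Big)^{\frac1{8-2\beta}}\quad\text{under $\varepsilon$-$(\beta,r)$-MGF error},\qquad d^{1/4}\quad\text{under $\varepsilon$-$L^p$ error}.$$

*Proof.* For the upper bounds, take $\phi$ from Lemma 1 and $\delta=\frac1{10}$. Since $L+\log M=O(\log d)$, a large $A$ gives $\phi(36(L+\log M))\le1/d$, so Theorem 3 applies. We always have $\mathcal R(\phi)\le1+d^{1/4}$.

In the MGF case, $\phi(t)/\sqrt t\le2^{1/\beta}t^{1/\beta-1/2}r^{-1/\beta}$ for $t\ge1$. The nondecreasing function $t^{1/\beta-1/2}r^{-1/\beta}$ meets the decreasing function $(d/t)^{1/4}$ at
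$$t_\circ=(d^\beta r^4)^{1/(4-\beta)}.$$
Their common value is $J_\circ=(d^{2-\beta}/r^2)^{1/(8-2\beta)}$, so $\mathcal R(\phi)=O(1+J_\circ)$.

For the lower bounds, use Proposition 1 with an exponent large enough that the small error in (3) is at most $\varepsilon/2$. In the MGF case, take $t=t_\circ+C\log d$ and $B=(t/2r)^{1/\beta}$. Then $J\ge cJ_\circ/\log^{1/4}d$, and for large $C$,
$$\mathbb E_\pi e^{r\|s-s_\pi\|^\beta}\le e^{r(\varepsilon/2)^\beta}+e^{-t/2}\le e^{r\varepsilon^\beta}.$$
In the $L^p$ case, take $t=C\log d$ and $B=\sqrt d$. Then $J=(d/t)^{1/4}$, and $\mathbb E_\pi\|s-s_\pi\|^p\le(\varepsilon/2)^p+d^{p/2}e^{-t}\le\varepsilon^p$. ∎

**Remark 1.** The polynomial regime depends on the quality of the start. Take $M=e^d$ and $\phi(t)=((t+1)/r)^{1/\beta}$ with $\beta<2$. By Theorem 2, sampling is impossible for $r\le c\,d^{1-\beta/2}$. By Theorem 3, polylogarithmically many rounds suffice for $r\ge C\,d^{1-\beta/2}$. This threshold is also where the bound in Corollary 1 becomes constant.

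**Remark 2.** Our bounds match for rounds, at constant condition number. Theorem 2 also bounds the total number of queries from below, but Theorem 3 uses polynomially many queries per round. We do not know whether $\mathcal R(\phi)\,d^{o(1)}$ queries in total suffice for every tail. A proof would in particular give a version of [Ope26] that tolerates sub-Gaussian error.
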